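# Optimal Set Membership identification of nonlinear systems with many outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the identification of a nonlinear system with $m$ outputs from $T$ noisy measurements. The regression function satisfies one Euclidean Lipschitz bound, which couples the outputs, and the noise is bounded in amplitude or in energy. For one output and amplitude bounds, Milanese and Novara (2004) found an estimate with minimal guaranteed $L_p$ error. For coupled outputs, the standard guarantee is twice the minimum. Here, for $1\le p\le2$ and $p=\infty$, an estimate and an error bound are obtained by convex optimization. The estimate is exactly optimal, and the bound equals the radius of information, whenever the measured outputs lie in a hyperplane, hence for all validated data if $m\ge T$. If the assumptions are validated with a fixed margin, the estimate is optimal up to a factor $1+O(\sqrt{\ln(T+1)/m})$ for any $m$ and $T$. It is also shown that, unless NP = RP, no polynomial-time algorithm guarantees a constant factor below 2 when $m\ge T$ and $2<p<\infty$, or when $m=3$ and $1<p<\infty$.

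*Keywords:* Nonlinear systems; Multivariable systems; Set Membership identification; Optimal algorithms; Chebyshev center

## 1. Introduction

Let a discrete time system with $m$ outputs be given as a nonlinear regression

$$y^{t+1}=f_o(w^t),\qquad y^t\in\mathbb R^m,\quad w^t\in\mathbb R^n,$$

where $w^t$ collects past inputs and outputs. The function $f_o$ has to be estimated from $T$ noisy measurements. In the Set Membership (SM) framework, an estimate is judged by its largest $L_p$ distance from the functions that agree with the data and the prior assumptions. The smallest achievable value of this error is the radius of information $r_I$.

For $m=1$, a gradient bound and amplitude-bounded noise, the problem was solved by Milanese and Novara (2004, Theorem 7). The feasible functions have tight envelopes $\underline f$ and $\overline f$, and for every $p$ an optimal estimate and its error are

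$$f_c=\tfrac12(\overline f+\underline f),\qquad r_I=\tfrac12\|\overline f-\underline f\|_p. \tag{1}$$

See also Beliakov (2006). Foucart (2025) extended (1) to monotone quantities with values in a Banach lattice.

These results rest on the order of the real line. With several outputs and a joint Lipschitz bound there are no envelopes, and treating each output separately discards the coupling. Any feasible function has error at most $2r_I$ (Traub, Wasilkowski, & Woźniakowski, 1988), and one can be computed by Kirszbraun extension (Zaichyk, Biess, Kontorovich, & Makarychev, 2019). For general model classes, near-optimal methods are available (Binev, Bonito, DeVore, & Petrova, 2022), as are numerical methods based on global optimization (Paruchuri & Chatterjee, 2023). Foucart (2024) treats dependent outputs, for prediction at one point, in the maximum norm, and in the weaker sense of the worst case over all data.

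The closest exact results concern the smallest ball containing an intersection of $T$ balls in $\mathbb R^m$. This is the present problem for noise-free data and an error measured at a single regressor. Beck (2007, 2009) solved it for $T\le m$. Xia, Yang, and Wang (2021) gave an approximation bound for $T>m$, and showed that the problem is NP-hard in general but polynomial for fixed $m$. A convex relaxation for general quadratic constraints is due to Eldar, Beck, and Teboulle (2008), and is exact in certain cases with two constraints (Foucart & Liao, 2023). Solving the problem point by point does not give an $L_p$-optimal estimate for finite $p$, as Example 2 shows.

In this paper the optimality theorem is extended to coupled outputs. The envelopes are replaced by one scalar function $\rho$, which is appended to the outputs and whose norm is maximized. For $1\le p\le2$ and $p=\infty$, the following is obtained.

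- If the measured outputs lie in a hyperplane, the resulting estimate is exactly optimal. For $p\le2$, both formulas (1) hold with two feasible functions in place of the envelopes. The hypothesis is automatic if $m\ge T$, the usual situation when a model is built from snapshots of a spatial field (Schmid, 2010).
- If the assumptions are validated with a fixed margin, the ratio between the error and $r_I$ tends to 1 as $m/\ln(T+1)\to\infty$. For any validated data it is at most 2.

To the best of our knowledge, no exact solution for coupled outputs and an integral error norm was available. A version with additional, separately bounded outputs contains (1) as a special case. For few outputs and long records, no general improvement of the factor 2 is claimed. Indeed, if NP ≠ RP, no better constant is achievable in polynomial time for $m=3$ and $1<p<\infty$, nor for $m\ge T$ and $2<p<\infty$.

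Section 2 formulates the problem. Sections 3 and 4 prepare the upper and lower error bounds, and Section 5 proves the main result. Section 6 contains the hardness results, Section 7 the computational procedure, and Section 8 two examples.

## 2. The multi-output SM problem

The data are

$$\tilde y^{t+1}=f_o(\tilde w^t)+d^t,\qquad t=1,\dots,T,$$

and $\tilde Y=[\tilde y^2,\dots,\tilde y^{T+1}]$. Let $W\subset\mathbb R^n$ be a compact set containing the $\tilde w^t$. Let $\mu$ be a finite nonzero Borel measure on $W$, for instance Lebesgue measure or a weighted set of operating points. The Euclidean norm is written $|\cdot|$, and $\|f\|_p$ is the $L_p(\mu)$ norm of $|f|$.

*Prior assumptions on $f_o$:*

$$f_o\in\mathcal F(\gamma)\doteq\{f:W\to\mathbb R^m:\ |f(w)-f(w')|\le\gamma|w-w'|,\ \forall w,w'\in W\}.$$

*Prior assumptions on noise:*

$$[d^1,\dots,d^T]\in\mathcal D\doteq\{[d^t]_t:\ [\,|d^t|^2\,]_t\in\mathcal C\}.$$

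Here $\mathcal C\subset[0,\infty)^T$ is compact and convex, and contains every nonnegative vector lying componentwise below one of its elements. This covers amplitude bounds $|d^t|\le\varepsilon^t$, energy bounds $\sum_t|d^t|^2\le\varepsilon^2$, and their combinations. The set $\mathcal D$ is convex.

**Definition 1** (*Feasible Systems Set*). For an output sequence $Y=[y^2,\dots,y^{T+1}]$,

$$FSS(Y)\doteq\{f\in\mathcal F(\gamma):\ [y^{t+1}-f(\tilde w^t)]_t\in\mathcal D\},\qquad FSS\doteq FSS(\tilde Y).$$

By convexity of $\mathcal F(\gamma)$ and $\mathcal D$,

$$(1-s)FSS(Y)+sFSS(Y')\subseteq FSS((1-s)Y+sY'),\qquad 0\le s\le1. \tag{2}$$

**Definition 2** (*Validation*). The assumptions are validated if $FSS\ne\emptyset$. They are validated with margin $\theta\in(0,1)$ if this remains true when $\gamma$ and $\mathcal D$ are replaced by $\theta\gamma$ and $\theta\mathcal D$.

Validation is assumed throughout. A margin is assumed only where stated. It is present whenever validated constants are inflated by a safety factor $1/\theta$.

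**Definition 3** (*Error and optimality*). The identification error of an estimate $\hat f$ and the radius of information are

$$E(\hat f)\doteq\sup_{f\in FSS}\|f-\hat f\|_p,\qquad r_I\doteq\inf_{\hat f}E(\hat f).$$

An estimate is optimal if $E(\hat f)=r_I$.

This is the local notion of optimality used by Milanese and Novara. The triangle inequality gives $\operatorname{diam}FSS\le2r_I$, the diameter being taken in $L_p$.

The theorem of Kirszbraun (1934) will be used: a $\gamma$-Lipschitz map from a subset of a Euclidean space to another Euclidean space has a $\gamma$-Lipschitz extension to the whole space.

**Remark.** On a convex body $W$, a $C^1$ function belongs to $\mathcal F(\gamma)$ exactly when its Jacobian has spectral norm at most $\gamma$. Suppose that some feasible function has its residuals in the interior of $\mathcal D$. Then smooth feasible functions are uniformly dense in $FSS$: take a convex combination with that function, extend it, and mollify. In that case $E$ and $r_I$ are unchanged if $f_o$ is also required to be $C^1$.

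## 3. Lifted systems and error bound evaluation

**Definition 4** (*Lifted Systems Set*). $LSS$ is the set of pairs $(h,\rho)$, with $h:W\to\mathbb R^m$ and $\rho:W\to[0,\infty)$, such that

$$|h(w)-h(w')|^2+(\rho(w)-\rho(w'))^2\le\gamma^2|w-w'|^2,\qquad\forall w,w'\in W, \tag{3}$$

$$\big[\,|\tilde y^{t+1}-h(\tilde w^t)|^2+\rho(\tilde w^t)^2\,\big]_t\in\mathcal C. \tag{4}$$

If $f\in FSS$, then $(f,0)\in LSS$. If $(h,\rho)\in LSS$, then $h\in FSS$. By the Arzelà–Ascoli theorem $LSS$ is compact in the uniform norm, so the following maximum is attained:

$$R_p\doteq\max_{(h,\rho)\in LSS}\|\rho\|_p. \tag{5}$$

One may think of $h$ and $\rho$ as the mean and the standard deviation of a random feasible function. This reading has several precedents. The duality between enclosing balls and maximal variance is classical (Elzinga & Hearn, 1972), and variance variables appear in sensor localization (Biswas & Ye, 2004). The inequality behind the next lemma is a simple form of the bound of Gelbrich (1990). For $p=2$, problem (5) is a relaxation of the type introduced by Eldar et al. (2008).

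**Lemma 1.** *Let $(h_0,\rho_0),(h_1,\rho_1)\in LSS$ and $0\le s\le1$. Define $h_s$ and $\rho_s\ge0$ by*

$$h_s=(1-s)h_0+sh_1,\qquad \rho_s^2=(1-s)\rho_0^2+s\rho_1^2+s(1-s)|h_1-h_0|^2.$$

*Then $(h_s,\rho_s)\in LSS$.*

**Proof.** For vectors $a,b$,

$$|(1-s)a+sb|^2+s(1-s)|a-b|^2=(1-s)|a|^2+s|b|^2. \tag{6}$$

Write $\rho_s=|V|$, where

$$V=\big(\sqrt{1-s}\,\rho_0,\ \sqrt s\,\rho_1,\ \sqrt{s(1-s)}\,(h_1-h_0)\big).$$

Let $\Delta$ denote the increment between $w$ and $w'$. Since $|\Delta\rho_s|\le|\Delta V|$, identity (6) with $a=\Delta h_0$ and $b=\Delta h_1$ gives

$$|\Delta h_s|^2+(\Delta\rho_s)^2\le(1-s)\big[|\Delta h_0|^2+(\Delta\rho_0)^2\big]+s\big[|\Delta h_1|^2+(\Delta\rho_1)^2\big].$$

This proves (3). Now apply (6) with $a=\tilde y^{t+1}-h_0(\tilde w^t)$ and $b=\tilde y^{t+1}-h_1(\tilde w^t)$. The vector in (4) for $(h_s,\rho_s)$ is then a convex combination of those for the two given pairs, so it belongs to $\mathcal C$. □

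The next theorem shows that a maximizer of $\|\rho\|_p$ also locates the center of a ball containing $FSS$.

**Theorem 1.** *Let $1\le p\le2$, and let $(h_c,\rho_c)$ attain the maximum in (5). Then*

$$\|h-h_c\|_p^2+\|\rho\|_p^2\le R_p^2,\qquad\forall(h,\rho)\in LSS. \tag{7}$$

**Proof.** Apply Lemma 1 to $(h_c,\rho_c)$ and $(h,\rho)$, with $0<s<1$. Since $p/2\le1$, the functional $v\mapsto(\int v^{p/2}d\mu)^{2/p}$ is superadditive on nonnegative functions, by the reverse Minkowski inequality. Hence

$$R_p^2\ge\|\rho_s\|_p^2\ge(1-s)R_p^2+s\|\rho\|_p^2+s(1-s)\|h-h_c\|_p^2.$$

Subtract $(1-s)R_p^2$, divide by $s$, and let $s\to0$. □

In particular, $h_c$ is unique $\mu$-almost everywhere.

For $p=\infty$, Theorem 1 is applied to the unit mass at each $w\in W$. Put $R(w)\doteq\max_{LSS}\rho(w)$. By (7), all maximizers have the same value $h(w)$, denoted by $c(w)$, and

$$|h(w)-c(w)|^2+\rho(w)^2\le R(w)^2,\qquad\forall(h,\rho)\in LSS. \tag{8}$$

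**Lemma 2.** *The functions $R$ and $c$ are continuous, and $R_\infty=\max_{w\in\operatorname{supp}\mu}R(w)$.*

**Proof.** $R$ is a supremum of $\gamma$-Lipschitz functions, so it is $\gamma$-Lipschitz. Let $(h,\rho)$ be a maximizer at $w'$, and let $\ell=\gamma|w-w'|$. Then $R(w)-2\ell\le\rho(w)\le R(w)$, and (8) gives $|h(w)-c(w)|^2\le4\ell R(w)$. Therefore

$$|c(w')-c(w)|\le\ell+2\sqrt{\ell R(w)}.$$

The last claim holds because the $L_\infty$ norm of a continuous $\rho\ge0$ is its maximum on $\operatorname{supp}\mu$. □

## 4. Flatness index

To bound $r_I$ from below, the extra coordinate $\rho$ has to be placed inside $\mathbb R^m$. The room available for it is measured as follows. For a unit vector $\xi\in\mathbb R^m$ and $0<\tau\le1$, let

$$A_{\xi,\tau}\doteq I+(\tau^{-1}-1)\xi\xi^\top.$$

This matrix stretches the direction $\xi$ by the factor $1/\tau$.

**Definition 5** (*Flatness index*).

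$$\tau_I\doteq\inf\{\tau\in(0,1]:\ FSS(A_{\xi,\tau}\tilde Y)\ne\emptyset\ \text{for some unit vector }\xi\}.$$

**Theorem 2.**

(i) *If the measured outputs lie in an affine hyperplane of $\mathbb R^m$, in particular if $m\ge T$, then $\tau_I=0$.*

(ii) *If the assumptions are validated with margin $\theta$, then*

$$\tau_I\le\bar\tau\doteq\frac{2\theta}{\sqrt{1-\theta^2}}\sqrt{\frac{\ln(T+1)}{m}}.$$

**Proof.** (i) Take $\xi$ normal to the hyperplane. For every $\tau$, the matrix $A_{\xi,\tau}$ shifts all measured outputs by the same vector. Shifting a feasible function by that vector gives an element of $FSS(A_{\xi,\tau}\tilde Y)$.

(ii) Let $g\in\mathcal F(\theta\gamma)$ have its residuals in $\theta\mathcal D$. Consider the $T(T+1)/2$ vectors

$$g(\tilde w^t)-g(\tilde w^s)\quad(s<t),\qquad \tilde y^{t+1}-g(\tilde w^t),$$

and put $\kappa=2\sqrt{\ln(T+1)/m}$. We claim that some unit vector $\xi$ satisfies $|\xi^\top v|\le\kappa|v|$ for each of these vectors $v$.

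This is trivial if $\kappa\ge1$. Otherwise, following Johnson and Lindenstrauss (1984), draw $\xi$ uniformly from the sphere. By the bound on spherical caps (Ball, 1997, Lemma 2.2), each condition fails with probability at most $2e^{-m\kappa^2/2}=2(T+1)^{-2}$. The sum of these probabilities is less than 1, which proves the claim.

Take $\tau=\theta\kappa/\sqrt{1-\theta^2+\theta^2\kappa^2}$, so that $\tau\le\min\{1,\bar\tau\}$. For each of the above vectors,

$$|A_{\xi,\tau}v|^2\le\big(1+(\tau^{-2}-1)\kappa^2\big)|v|^2=|v|^2/\theta^2.$$

Thus $A_{\xi,\tau}g$ is $\gamma$-Lipschitz on the measured regressors, and its residuals with respect to $A_{\xi,\tau}\tilde Y$ belong to $\mathcal D$. Its Kirszbraun extension from those regressors belongs to $FSS(A_{\xi,\tau}\tilde Y)$. □

## 5. Optimal algorithm and estimate

Projecting $h$ orthogonally onto the affine hull of the measured outputs preserves (3) and (4). The maximizer $(h_c,\rho_c)$ of (5) is therefore chosen with $h_c$ taking values in that hull. Define

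$$f_c\doteq h_c\quad(1\le p\le2),\qquad f_c\doteq c\quad(p=\infty).$$

Neither $\tau_I$ nor $\xi$ is needed to compute this estimate. The main result can now be stated.

**Theorem 3.** *Let $1\le p\le2$ or $p=\infty$.*

(i) *For any validated data,*

$$(1-\tau_I)R_p\le\tfrac12\operatorname{diam}FSS\le r_I\le E(f_c)\le\min\{R_p,\,2r_I\}. \tag{9}$$

(ii) *If the measured outputs lie in an affine hyperplane, in particular if $m\ge T$, then $f_c$ is optimal and*

$$E(f_c)=r_I=R_p=\tfrac12\operatorname{diam}FSS.$$

*If moreover $p\le2$ and $\xi$ is a unit normal to the hyperplane, the functions $f_\pm=f_c\pm\rho_c\xi$ belong to $FSS$, and*

$$f_c=\tfrac12(f_++f_-),\qquad r_I=\tfrac12\|f_+-f_-\|_p.$$

(iii) *If the assumptions are validated with margin $\theta$ and $\bar\tau<1$, then*

$$E(f_c)\le R_p\le\frac{r_I}{1-\bar\tau}.$$

**Proof.** (i) Let $f\in FSS$. For $p\le2$, inequality (7) applied to $(f,0)$ gives $\|f-f_c\|_p\le R_p$. For $p=\infty$ the same follows from (8) and Lemma 2. Hence $E(f_c)\le R_p$.

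For $p\le2$ the estimate belongs to $FSS$. For $p=\infty$, at each $w\in\operatorname{supp}\mu$ it takes the value of some member of $FSS$. In both cases $E(f_c)\le\operatorname{diam}FSS\le2r_I$.

It remains to prove the first inequality in (9). Take any $\xi$ and $\tau$ for which some $g\in FSS(A_{\xi,\tau}\tilde Y)$ exists, and put $\Pi=I-\xi\xi^\top$. For $(h,\rho)\in LSS$, let $g_\pm=\Pi h\pm\rho\,\xi$. By orthogonality,

$$|g_\pm(w)-g_\pm(w')|^2\le|h(w)-h(w')|^2+(\rho(w)-\rho(w'))^2,$$

$$|\Pi\tilde y^{t+1}-g_\pm(\tilde w^t)|^2\le|\tilde y^{t+1}-h(\tilde w^t)|^2+\rho(\tilde w^t)^2.$$

Thus $g_\pm\in FSS(\Pi\tilde Y)$. Since $(1-\tau)\Pi+\tau A_{\xi,\tau}=I$, inclusion (2) yields

$$(1-\tau)g_\pm+\tau g\in FSS. \tag{10}$$

These two functions differ by $2(1-\tau)\rho\,\xi$. Hence $\operatorname{diam}FSS\ge2(1-\tau)\|\rho\|_p$. Maximizing over $LSS$ and taking the infimum over $\tau$ completes the proof of (9).

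(ii) The first claim follows from (9) and Theorem 2(i). Since $f_c$ takes values in the hyperplane, its increments and residuals are orthogonal to $\xi$. Conditions (3) and (4) for $(f_c,\rho_c)$ then say exactly that $f_\pm\in FSS$.

(iii) Combine (9) with Theorem 2(ii). □

In case (ii), with $p\le2$, the feasible function $f_+$ has error exactly $2r_I$. The whole factor 2 can therefore be lost by choosing an arbitrary feasible estimate. As an instance of (iii), $m=10^4$, $T=10^6$ and $\theta=0.8$ give $E(f_c)\le1.12\,r_I$.

The theorem combines with the scalar theory. Suppose that there are $k$ further scalar outputs $y_j$, each with its own constant $\gamma_j$ and amplitude bounds $\varepsilon_j^t$, all validated. The feasible set is then a Cartesian product, and errors are measured with the Euclidean norm of $\mathbb R^{m+k}$. The envelopes of Milanese and Novara (2004) are

$$\overline f_j(w)=\min_t\big(\tilde y_j^{t+1}+\varepsilon_j^t+\gamma_j|w-\tilde w^t|\big),\qquad \underline f_j(w)=\max_t\big(\tilde y_j^{t+1}-\varepsilon_j^t-\gamma_j|w-\tilde w^t|\big).$$

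Put $\beta^2=\frac14\sum_j(\overline f_j-\underline f_j)^2$ and $R'_p=\max_{LSS}\|(\beta^2+\rho^2)^{1/2}\|_p$. For $p\le2$ let $(f'_c,\rho'_c)$ be a maximizer, and for $p=\infty$ let $f'_c=c$. Let $F_c$ consist of $f'_c$ and the $k$ midpoints $\frac12(\overline f_j+\underline f_j)$.

**Theorem 4.** *For $1\le p\le2$ or $p=\infty$,*

$$(1-\tau_I)R'_p\le r_I\le E(F_c)\le R'_p,$$

*where $\tau_I$ refers to the $m$ coupled outputs only. If there are no coupled outputs, $E(F_c)=r_I=\|\beta\|_p$ for every $p\in[1,\infty]$.*

**Proof.** The envelopes are $\gamma_j$-Lipschitz and enclose every feasible scalar function. At $\tilde w^t$ they therefore lie within $\varepsilon_j^t$ of $\tilde y_j^{t+1}$, so they are feasible. If $f$ is the coupled part of a feasible function, the squared pointwise error of $F_c$ is at most $\beta^2+|f-f'_c|^2$.

For $p=\infty$, the upper bound follows from (8). For $p\le2$, Lemma 1 applied to $(f'_c,\rho'_c)$ and $(f,0)$ gives

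$$\beta^2+\rho_s^2=(1-s)\big(\beta^2+(\rho'_c)^2\big)+s\big(\beta^2+(1-s)|f-f'_c|^2\big).$$

The argument of Theorem 1 then yields $\|(\beta^2+|f-f'_c|^2)^{1/2}\|_p\le R'_p$.

For the lower bound, append the upper envelopes to one function in (10) and the lower envelopes to the other. Their pointwise distance is at least $2(1-\tau)(\beta^2+\rho^2)^{1/2}$. Without coupled outputs, the pointwise error is at most $\beta$ and this distance is $2\beta$, whatever $p$. □

The last statement, with $k=1$, is the known result (1).

## 6. Limits of optimal identification

This section shows that the restrictions on $p$ and on the data in Theorem 3(ii) cannot simply be dropped, whatever efficient algorithm is used. In both cases considered, the problem at a single regressor is tractable (Beck, 2009; Xia et al., 2021). The difficulty comes from the interaction between regressors.

Two results of complexity theory are used. By Valiant and Vazirani (1986), NP = RP if unsatisfiable Boolean formulas can be distinguished in polynomial time from formulas with exactly one satisfying assignment. Only these two kinds of formula are considered below.

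By Paradise (2020), every NP relation has a smooth strong canonical probabilistically checkable proof, with logarithmic randomness and a constant number of queries. For the above formulas this means the following. There are constants $q$ and $c_0>0$ such that a formula can be turned, in polynomial time, into a list of tests on strings $x\in\{0,1\}^N$ with these properties:

- Each test reads at most $q$ positions, and each position is read by a fraction at most $q/N$ of the tests.
- In the satisfiable case, some string $x^*$ passes all tests.
- Every $x$ fails a fraction at least $c_0\operatorname{dist}(x)$ of the tests. Here $\operatorname{dist}(x)$ is the relative Hamming distance to $x^*$ in the satisfiable case, and 1 otherwise.

### 6.1. An auxiliary polytope

A *letter* is a pair $(i,b)\in\{1,\dots,N\}\times\{0,1\}$. It is *correct* if the formula is satisfiable and $b=x_i^*$, and *wrong* otherwise. For a word $\sigma$, let $Z(\sigma)$ be its number of wrong letters.

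Fix an integer $K$. In the manner of Sherali and Adams (1990), let $P$ be the set of vectors $z$, indexed by the words of length at most $K$, such that:

- (P1) $0\le z_\sigma\le1$, and $z_\sigma$ is invariant under permutations of the letters of $\sigma$.
- (P2) $z_{\sigma(i,0)}+z_{\sigma(i,1)}=z_\sigma$ for every $i$.
- (P3) $\sum_{i\in S}z_{\sigma(i,1-b_i)}\ge z_\sigma$ whenever a test reads the positions $S$ and rejects the pattern $(b_i)_{i\in S}$.

In (P2) and (P3), $\sigma$ ranges over the words of length less than $K$. For fixed $K$ this description has polynomial size and does not involve $x^*$. The polytope contains 0. In the satisfiable case it also contains the indicator $z^*$ of the words with $Z=0$.

Let $H_K=\sum_{k=1}^K1/k$. A word of length $k\ge1$ receives the weight $\pi_\sigma=(kH_KN^k)^{-1}$, and the empty word receives weight 0. The total weight is at most $2^K$. In the satisfiable case, the words with $Z=0$ have total weight 1.

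**Lemma 3.** *For every $r>1$ and $\epsilon>0$ there is $K$, independent of the formula, such that*

$$\sum_{Z(\sigma)\ge1}\pi_\sigma z_\sigma^r\le\epsilon,\qquad\forall z\in P.$$

**Proof.** Fix $\sigma$ of length less than $K$ with $z_\sigma>0$, and put

$$\omega_{ib}=\frac{z_{\sigma(i,b)}}{z_\sigma},\qquad\varphi_i=\min_b\omega_{ib},\qquad\varphi=\frac1N\sum_i\varphi_i,\qquad\psi=\frac1N\sum_{(i,b)\text{ wrong}}\omega_{ib}.$$

Let $x_i$ be a value of $b$ maximizing $\omega_{ib}$. By (P3), each test that rejects $x$ has $\sum_{i\in S}\varphi_i\ge1$. Averaging over the tests gives $c_0\operatorname{dist}(x)\le q\varphi$. Hence

$$\psi\le\operatorname{dist}(x)+\varphi\le C\varphi,\qquad C=1+q/c_0.$$

Since $\varphi_i\le1/2$, we have $\omega_{i0}^r+\omega_{i1}^r\le1-c_r\varphi_i$ with $c_r=1-2^{1-r}>0$. For $\lambda=1+c_r/C$ it follows that

$$\frac1N\sum_{i,b}\omega_{ib}^r\lambda^{Z((i,b))}\le1-c_r\varphi+(\lambda-1)\psi\le1.$$

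If $z_\sigma=0$, then $z$ vanishes on all extensions of $\sigma$. By induction on $k$, the sum of $N^{-k}z_\sigma^r\lambda^{Z(\sigma)}$ over the words of length $k$ is at most 1. Thus, for any integer $B\ge1$, the words with $Z\ge B$ contribute at most $\lambda^{-B}$ to the sum in the statement.

For the remaining words, regard $N^{-K}z_\sigma$ as a measure on the words of length $K$. By (P2), its mass is at most 1, and a prefix $\sigma$ of length $k$ has mass $N^{-k}z_\sigma$. Let $M_k(j)$ be the mass of the words with exactly $j\ge1$ wrong letters among the first $k$. By (P1), the words whose $j$th wrong letter is in position $k$ have mass $(j/k)M_k(j)$. These sets are disjoint for different $k$, so $\sum_kM_k(j)/k\le1$.

Since $z_\sigma^r\le z_\sigma$, the words with $1\le Z<B$ contribute at most $B/H_K$. Choose $B$, and then $K$, so that $\lambda^{-B}+B/H_K\le\epsilon$. □

### 6.2. Realization by measured data

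An *instance* consists of a finite set $W$, weights $\mu$, data, a constant $\gamma$ and amplitude bounds $\varepsilon^t$, all rational. The dimension $n$ is part of the input. Regard $\mathbb R^3$ as a subspace of $\mathbb R^m$, and let $e=(-\frac35,\frac45,0)$, a unit vector.

**Lemma 4.** *Let $P\subseteq[0,1]^J$ be a rational polytope containing 0, given by inequalities, and let $\epsilon>0$ be rational. In polynomial time one can construct $W$, $\gamma$, amplitude bounds, data with outputs in $\mathbb R^3$, points $w_1,\dots,w_J\in W$ and a feasible function $f^0$ with the following properties. For every $m\ge3$, writing $u_j=f(w_j)-f^0(w_j)$:*

(i) *for every $z\in P$, some feasible $f$ has $u_j=z_je$ for all $j$;*

(ii) *every feasible $f$ has $|u_j-e/2|\le1/2$ for all $j$, and there is $z\in P$ such that the projection of each $u_j$ on $\mathbb R^3$ is within $\epsilon$ of $z_je$.*

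**Proof.** First, $P$ is encoded by linear inequalities on a graph. Let

$$a_0=(1,1,1),\quad a_1=(1,-1,-1),\quad a_2=(-1,1,-1),\quad a_3=(-1,-1,1).$$

Each node $\nu$ has a color $k(\nu)\in\{0,1,2,3\}$ and an unknown $u_\nu\in\mathbb R^3$. The three numbers $\alpha_k(\nu)=(a_{k(\nu)}-a_k)^\top u_\nu$, $k\ne k(\nu)$, are linear coordinates for $u_\nu$. Edges join nodes of different colors, and the edge $\nu\nu'$ imposes

$$(a_{k(\nu)}-a_{k(\nu')})^\top(u_\nu-u_{\nu'})=\alpha_{k(\nu')}(\nu)+\alpha_{k(\nu)}(\nu')\le0. \tag{11}$$

For each $j$, create a node $j$ of color 0, constrained to the line $u_j=z_je$. Then $\alpha_1(j)=\frac85z_j$ and $\alpha_2(j)=-\frac65z_j$.

For each inequality $\sum_jg_jz_j\le b$ of $P$, create a path of $3J$ nodes colored $1,2,3,1,2,3,\dots$, and join the nodes of its $j$th triple to node $j$. At a path node, let $\alpha_-$ and $\alpha_+$ be the coordinates for the cyclically preceding and following colors among $1,2,3$. Impose

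$$\alpha_-+\alpha_++\chi\alpha_0\ge0, \tag{12}$$

where $\chi$ equals $\frac58\max\{g_j,0\}$, $\frac56\max\{-g_j,0\}$ and $0$ on the three nodes of the $j$th triple. Impose also $\alpha_-\le0$ at the first node and $\alpha_+\le b$ at the last.

Let $\mathcal Q$ be the resulting polyhedron. Summing (12) along a path and using (11) gives $\sum_jg_jz_j\le b$. Thus every point of $\mathcal Q$ has $z\in P$.

Conversely, let $z\in P$. Set $\alpha_-=0$ at each first node, and turn (11) and (12) into equalities. This determines all the $u_\nu$, and gives $\alpha_+=\sum_jg_jz_j$ at each last node. One obtains a point $u(z)\in\mathcal Q$, with $u(0)=0$ and $|u_\nu(z)|\le U$ for an integer $U$ of polynomial bit length.

Next, the linear inequalities are approximated by Lipschitz and noise constraints. Choose an integer $\ell\ge1$ with $4\ell^2+1$ at least the maximal degree. Let $w_\nu$ be the incidence vector of the edges at $\nu$, padded with coordinates private to $\nu$ so as to have exactly $4\ell^2+1$ ones. Then $|w_\nu-w_{\nu'}|^2$ equals $8\ell^2$ for adjacent nodes and $8\ell^2+2$ for other distinct nodes. For a small rational $\delta>0$, put

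$$W=\{w_\nu\},\qquad\Lambda=\delta^{-2},\qquad\gamma=(\Lambda+\delta)/\ell,\qquad f^0(w_\nu)=\Lambda a_{k(\nu)}.$$

Now let $u_\nu=f(w_\nu)-f^0(w_\nu)\in\mathbb R^m$. A measurement at $w_\nu$, with output in $\mathbb R^3$, confines $u_\nu$ to a ball of our choice centered in $\mathbb R^3$. Use measurements to impose $|u_\nu|\le U$ at every node and $|u_j-e/2|\le1/2$ at the nodes $j$.

For each inequality $v^\top u_\nu\le b$ of $\mathcal Q$ involving a single node, impose also $|u_\nu+\Lambda v|\le\varepsilon$. Here $\varepsilon$ is rational, with $\varepsilon^2=\Lambda^2|v|^2+2\Lambda(b+\delta')$ for some $\delta'\in[\delta,2\delta]$. This constraint reads

$$v^\top u_\nu+\tfrac12\delta^2|u_\nu|^2\le b+\delta'.$$

The Lipschitz constraint on an edge reads

$$(a_{k(\nu)}-a_{k(\nu')})^\top(u_\nu-u_{\nu'})+\tfrac12\delta^2|u_\nu-u_{\nu'}|^2\le8\delta+4\delta^4.$$

For non-adjacent nodes it holds automatically when $\Lambda\ge6U\ell^2$, because then $\sqrt8\Lambda+2U\le\Lambda\sqrt{8+2/\ell^2}$.

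If also $\delta\le1/(2U^2)$, every $u(z)$ satisfies all these constraints. This proves (i) and the feasibility of $f^0$.

For any feasible $f$, the projections of the $u_\nu$ on $\mathbb R^3$ violate each inequality of $\mathcal Q$ by at most $12\delta$. By Hoffman's bound (Schrijver, 1986, Theorem 10.5), they lie within $2^L\delta$ of a point of $\mathcal Q$, where $L$ is polynomial in the encoding length of $\mathcal Q$. Since $\mathcal Q$ does not depend on $\delta$, a choice of $\delta$ with polynomially many bits proves (ii). □

**Theorem 5.** *Fix $\zeta\in(0,1)$, and fix $p$ and a class of instances in one of the following ways:*

(i) *$1<p<\infty$ and $m=3$;*

(ii) *$2<p<\infty$ and $m\ge T$.*

*Unless NP = RP, no polynomial-time algorithm returns an estimate with $E(\hat f)\le(2-\zeta)r_I$ on all validated instances of that class.*

**Proof.** Let $r=p$ in case (i) and $r=p/2$ in case (ii), so that $r>1$. Fix an even integer $p'\ge p$ and a rational $\eta>0$ with $4\eta<(\zeta/4)^{p'}$. Take $K$ from Lemma 3 with $\epsilon=\eta^p$, and put $\eta_1=2^{-K}\eta$.

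Given a formula, apply Lemma 4 to its polytope $P$ with $\epsilon=\eta_1^2$. Take $m=3$ in case (i) and $m=\max\{3,T\}$ in case (ii). Let $\mu$ give weight $\pi_\sigma$ to the point $w_\sigma$ associated with the word $\sigma$, and weight 0 to the other points of $W$.

Let $f$ be feasible, and let $z$ be given by Lemma 4(ii). In case (i), $|u_\sigma|\le z_\sigma+\eta_1$. In case (ii), the constraint $|u_\sigma-e/2|\le1/2$ gives $|u_\sigma|^2\le e^\top u_\sigma\le z_\sigma+\eta_1^2$. In both cases $|u_\sigma|\le z_\sigma^{r/p}+\eta_1$. By Lemma 3 and Minkowski's inequality,

$$\Big(\sum_{Z(\sigma)\ge1}\pi_\sigma|u_\sigma|^p\Big)^{1/p}\le2\eta. \tag{13}$$

Suppose that $E(\hat f)\le(2-\zeta)r_I$, and compute

$$\Gamma=\int\min\{1,|\hat f-f^0|\}^{p'}d\mu.$$

If the formula is unsatisfiable, every nonempty word has $Z\ge1$. Then (13) gives $r_I\le E(f^0)\le2\eta$. Hence $\|\hat f-f^0\|_p\le E(\hat f)\le4\eta$, and $\Gamma\le(4\eta)^p\le4\eta$.

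If the formula is satisfiable, let $f^*$ be the feasible function associated with $z^*$. On the words with $Z=0$, which have total weight 1, every feasible function is within $1/2$ of $(f^0+f^*)/2$. Together with (13), this gives $r_I\le1/2+2\eta$, and therefore

$$\|\hat f-f^*\|_p\le(2-\zeta)(\tfrac12+2\eta)\le1-\zeta/4.$$

On the same words $|f^*-f^0|=1$, so $\min\{1,|\hat f-f^0|\}\ge1-|\hat f-f^*|$. Integrating over these words and using Jensen's inequality gives $\Gamma\ge(\zeta/4)^{p'}>4\eta$.

Thus $\Gamma$ distinguishes the two kinds of formula in polynomial time, and NP = RP. □

## 7. Summary of the identification process

Suppose first that $1\le p\le2$ and that $\mu$ has finite support.

(1) Let $X$ consist of the support of $\mu$ and the measured regressors. For $x\in X$, introduce $v_x\ge0$ and a vector $h_x$ in the affine hull of the measured outputs. This hull has dimension less than $T$, however large $m$ is.

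(2) Maximize $\sum_x\mu(\{x\})v_x^{p/2}$ subject to

$$|h_x-h_{x'}|^2+v_x+v_{x'}-2\sqrt{v_xv_{x'}}\le\gamma^2|x-x'|^2,\qquad x,x'\in X,$$

$$\big[\,|\tilde y^{t+1}-h_{\tilde w^t}|^2+v_{\tilde w^t}\big]_t\in\mathcal C.$$

By Kirszbraun's theorem this is problem (5), with $v=\rho^2$. The objective is concave and the constraints are convex, because the geometric mean is concave. For amplitude or energy bounds and $p\in\{1,2\}$, it is a second-order cone program with $O(|X|^2+T)$ constraints. If it is infeasible, the assumptions are invalidated.

(3) Extend $(h_x,\sqrt{v_x})$ from $X$ to $W$ with constant $\gamma$, and replace the last component by its absolute value. This gives $(f_c,\rho_c)$. The optimal value in step 2 is $R_p^p$.

An inexact solution is covered by (7). If $(h,\rho)\in LSS$ and $\|\rho\|_p^2\ge R_p^2-\eta^2$, then $E(h)\le R_p+\eta$.

For a general $\mu$, move each point of $W$ by at most $\delta$ onto a finite subset of $W$, and apply the procedure to the image measure. The resulting estimate $\hat f$ satisfies

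$$E(\hat f)\le R_p+3\gamma\delta\,\mu(W)^{1/p}.$$

Indeed, the change of measure alters $\|\rho\|_p$ by at most $\gamma\delta\,\mu(W)^{1/p}$, and $\|f-\hat f\|_p$ by at most twice this amount. The size of the finite subset may grow exponentially with the dimension of $W$.

For $p=\infty$, the value $f_c(w)$ needs no discretization. It is obtained from step 2 with the unit mass at $w$ and the objective $v_w$.

## 8. Examples

### 8.1. Example 1: ignoring the coupling

This example concerns a single point, and only illustrates why the coupling matters. Let $n=m=T\ge2$, $\gamma=1$, and let $W$ be the unit ball. The data are noise free, with $\tilde w^t=\tilde y^{t+1}=e_t$, the $t$th coordinate vector. Let $\mu$ be the unit mass at 0, and let $\mathbf 1$ be the vector of ones.

The feasible values $y=f(0)$ are those with $|y-e_t|\le1$ for all $t$. Averaging the squares gives $|y-\mathbf 1/m|^2\le1/m$, with equality at the feasible values $0$ and $2\cdot\mathbf 1/m$. Hence $f_c(0)=\mathbf 1/m$ and $r_I=1/\sqrt m$.

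Applying (1) to each output gives the estimate $\mathbf 1/2$. Its error is at least $\sqrt m/2=(m/2)\,r_I$.

### 8.2. Example 2: an optimal estimate in closed form

Let $n=1$, $m=T=2$, $\gamma=1$, $p=1$, and let $\mu$ be Lebesgue measure on $W=[-1,1]$. The noise-free data are $f_o(\pm1)=(\pm a,0)$, with $0<a<1$.

In (5), $h$ can be taken along the first axis. The constraints become $h'^2+\rho'^2\le1$, $h(\pm1)=\pm a$ and $\rho(\pm1)=0$. This is the classical problem of the hanging chain. Let $b>0$ solve $b\operatorname{arsinh}(1/b)=a$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int_{-1}^1\rho\,dw+2ab=\int_{-1}^1(bh'-w\rho')\,dw\le\int_{-1}^1\sqrt{b^2+w^2}\,dw=\sqrt{1+b^2}+ab.$$

Equality holds for $h=b\operatorname{arsinh}(w/b)$ and $\rho=\sqrt{1+b^2}-\sqrt{w^2+b^2}$. By Theorem 3(ii),

$$f_c(w)=\big(b\operatorname{arsinh}(w/b),\,0\big),\qquad r_I=\sqrt{1+b^2}-ab.$$

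The pointwise center instead maximizes $\min\{(1+w)^2-(h+a)^2,\ (1-w)^2-(h-a)^2\}$ over $h$. Thus $c(w)=(w/a,0)$ for $|w|\le a^2$, and $c$ violates the Lipschitz bound.

The function $c$ is also not optimal in $L_1$. Indeed, $|c-f_+|+|c-f_-|\ge2\rho_c$ everywhere, with strict inequality wherever $c\ne f_c$. Integration gives $E(c)>r_I$. In contrast with the scalar case, the optimal estimate cannot be found one regressor at a time.

## 9. Conclusions

The optimal SM identification theorem has been extended from one output to outputs coupled by a Euclidean Lipschitz bound, under amplitude or energy bounds on the noise. For $1\le p\le2$ and $p=\infty$, convex optimization gives an optimal estimate and the exact radius of information when the measured outputs lie in a hyperplane. Under a fixed validation margin, the same estimate is asymptotically optimal once $m$ is large compared with $\ln(T+1)$.

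Unless NP = RP, the factor 2 cannot be improved in polynomial time for $2<p<\infty$ with $m\ge T$, or for $1<p<\infty$ with three outputs. The best efficient guarantee remains open for two outputs, and for $p=1$ with a fixed number $m\ge2$ of outputs.
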